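# Shortest Chains of Value Functions for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy TD learning with function approximation can diverge. Chained TD prevents this by learning many value functions, each bootstrapping off its predecessor. For horizon $H=1/(1-\gamma)$ and relative error $\varepsilon$ it uses about $H\ln(1/\varepsilon)$ of them.

In this paper we determine how far this number can be reduced. The answer is $\Theta(h^2H\ln(1/\varepsilon))$ whenever $h^2H$ exceeds an absolute constant, where $h^2$ is the squared Hellinger distance between the target and behaviour policies. It is attained by a chain whose links bootstrap partly off themselves. The lower bound holds for every pair of action distributions and every linear network of one-step TD learners, including networks with cycles and signed coefficients. It assumes only that the network has a unique fixed point for all features. We also show that $n$-step returns save at most a constant factor until $n$ exceeds $1/h^2$.

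The proof rests on an inequality for matrix products, which also improves a bound of Breuillard on the joint spectral radius.

---

An agent often has to predict the value of one policy from experience generated by another. With linear function approximation, TD learning converges when the two policies agree (Tsitsiklis and Van Roy 1997) and may diverge when they do not (Baird 1995).

Schmitt, Shawe-Taylor and van Hasselt (2022) restore convergence with *chained TD*. Its $k$-th value function predicts the return of a *$k$-step expedition*, which follows the target policy for $k$ steps and the behaviour afterwards. Every further step of the expedition costs one more value function to store and update. This is so even for nearly identical policies, although one value function is enough for identical ones.

In this paper we ask how many value functions are needed. We show that one of them can safely cover about $1/h^2$ steps of the target policy. Our main result is that no way of wiring them together does better. A network with cycles may reuse each value function many times, and signed coefficients allow cancellation, so the lower bound cannot be obtained by counting links. We use dimension instead. Uniqueness of the fixed point forces certain $K\times K$ matrix products to decay eventually, and accuracy forbids them to decay early. We prove that $K$ dimensions can postpone the decay for only $O(K/h^2)$ steps.

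## 1 Background

We consider finite MDPs with action set $\mathcal A$, transition matrices $P_a$, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. The behaviour $\mu$ gives every action positive probability and induces an irreducible chain, whose stationary distribution is the diagonal of $D$. The target policy $\pi$ has value $v_\pi$, and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and full column rank. We write $\operatorname{spr}$ for the spectral radius and set
$$X=\Phi^\top D\Phi,\qquad H=\frac1{1-\gamma},\qquad h^2=\max_s\Big(1-\sum_a\sqrt{\pi(a|s)\mu(a|s)}\Big).$$

Chained TD learns $v^0$ on-policy and trains $v^k(s)=\phi(s)^\top\theta^k$ with the error
$$\rho_t\big(R_{t+1}+\gamma v^{k-1}(S_{t+1})-v^k(S_t)\big).$$
Fixed-horizon TD (De Asis et al. 2020) does the same from $v^0=0$. In both, the tabular bias decays like $\gamma^k$.

Several known operators advance more than one step at a time. These include Retrace (Munos et al. 2016), V-trace (Espeholt et al. 2018), and expansions in the policy (Tang, Valko and Munos 2020) or in the discount (Tang et al. 2021). In the tabular case one link of our chain applies the V-trace operator with only the trace clipped, and its contraction argument is the usual one. Our addition is a clipping level that keeps the link stable for all features at a cost of $O(h^2)$.

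A single value function is known to be stable with long enough $n$-step returns (Lim and Lee 2025), and for reversible chains with a small enough discount (Overmars, Goseling and Boucherie 2025). Lower bounds such as that of Wang, Foster and Kakade (2021) concern the number of samples. We know of no earlier lower bound on the number of value functions in terms of the two policies.

## 2 Networks of Off-Policy Predictors

We want a class wide enough to contain any linear rewiring of a chain. The name is borrowed from Sutton and Tanner (2004).

**Definition 1.** A *TD network of size $K$* maintains the column vector $V(s)=(\phi(s)^\top\theta^k)_{k=1}^K$ and updates
$$\delta_t=b_{A_t}R_{t+1}+C_{A_t}V(S_{t+1})-G_{A_t}V(S_t),\qquad \theta^k\leftarrow\theta^k+\alpha\,\delta_t^k\,\phi(S_t).\tag{1}$$
It predicts $\ell V(s)$ for a fixed row vector $\ell$. The coefficients $b_a\in\mathbb R^K$ and $C_a,G_a\in\mathbb R^{K\times K}$ may depend arbitrarily on $\gamma$, $\pi(\cdot|S_t)$ and $\mu(\cdot|S_t)$, but not otherwise on the MDP or the features.

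Off-policy TD, chained TD and fixed-horizon TD are TD networks. So are their variants with separate step sizes, feedback between links, or extrapolation across links. Gradient and emphatic TD are not. The expected update of a network has the form $\theta\leftarrow\theta+\alpha(\bar b-M\theta)$, and we call $M$ its *key matrix*.

**Definition 2.** A network is

- *convergent* if, for all MDPs and features, all eigenvalues of $M$ have positive real part;
- *well-posed* if, for all MDPs and features, $M$ is invertible;
- *$\varepsilon$-accurate* if, for all MDPs, its fixed point with $\Phi=I$ satisfies $\|\ell V-v_\pi\|_\infty\le\varepsilon H$.

The first property makes the expected update converge for small $\alpha$. It is the guarantee proved for chained TD, and it implies the second. The third asks only that the network aim at nearly the right value when the features are perfect.

Our short chain splits the ratio as $\rho=c+(\rho-c)$. Each link bootstraps off itself with weight $c$ and off its predecessor with the remainder.

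> **Algorithm 1: Clipped chained TD**
>
> **Input:** $\pi$, $\mu$, length $K$, step size $\alpha$. Fix $v^0=0$. At each transition:
>
> 1. Find $\tau\ge1$ with $\mathbb E_\mu[\min(\rho_t,\tau)^2\mid S_t]=1$, and set $c_t=\min(\rho_t,\tau)$.
> 2. For $k=1,\dots,K$ set $\delta^k=\rho_tR_{t+1}+\gamma c_tv^k(S_{t+1})+\gamma(\rho_t-c_t)v^{k-1}(S_{t+1})-v^k(S_t)$.
> 3. For $k=1,\dots,K$ set $\theta^k\leftarrow\theta^k+\alpha\delta^k\phi(S_t)$.

The level $\tau$ exists because the second moment is continuous in $\tau$, at most $1$ at $\tau=1$, and at least $1$ for large $\tau$.

The chain has a simple interpretation. Follow $\pi$ and flag each step with probability $1-c_t/\rho_t$. Then $v^k$ predicts the return up to and including the $k$-th flagged step. A $k$-step expedition flags every step, whereas Algorithm 1 flags a step with probability at most $6h^2$.

## 3 Analysis

We proceed in the following steps:

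1. Section 3.1 shows that Algorithm 1 is convergent and bounds its length.
2. Section 3.2 turns well-posedness and accuracy into two conditions on matrix products.
3. Section 3.3 bounds how long such products can postpone their decay.
4. Section 3.4 deduces the lower bound, and Section 3.5 extends both bounds to $n$-step returns.

Together they give the main result. Fix any action distributions $\pi$ and $\mu$, used in every state, with $h^2H\ge50$, and let $0<\varepsilon\le1/4$. Then the least size $K^*$ of a convergent $\varepsilon$-accurate network satisfies
$$\boxed{\ \tfrac1{100}\,h^2H\ln\tfrac1\varepsilon\ \le\ K^*\ \le\ \Big\lceil(1+6h^2H)\ln\tfrac1\varepsilon\Big\rceil.\ }\tag{2}$$
The same holds with "well-posed" in place of "convergent".

### 3.1 Convergence and Bias of Clipped Chains

In this section the policies may depend on the state.

**Proposition 1.** *Let weights $c(s,a)$ satisfy $0\le c\le\rho$, $\mathbb E_\mu[c^2|s]\le1$ and $\mathbb E_\mu[\rho-c\,|s]\le p$ for all $s$. The chain in lines 2–3 of Algorithm 1 is convergent, and its tabular fixed point satisfies*
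$$\|v^K-v_\pi\|_\infty\le H\Big(\frac{\gamma p}{1-\gamma+\gamma p}\Big)^K\le He^{-K/(1+pH)}.$$

*Proof.* Let $P_c(s,s')=\sum_a\mu(a|s)c(s,a)P_a(s,s')$. Cauchy–Schwarz gives $(P_cv)(s)^2\le(P_\mu v^2)(s)$. Averaging over the stationary distribution gives $\|P_cv\|_D\le\|v\|_D$, where $\|v\|_D^2=v^\top Dv$.

The key matrix is block triangular with diagonal blocks $\Phi^\top D(I-\gamma P_c)\Phi$. Their quadratic form is at least $(1-\gamma)\theta^\top X\theta$, so all eigenvalues have positive real part.

In the tabular case $e^k=v^k-v_\pi$ satisfies
$$e^k=\gamma P_ce^k+\gamma(P_\pi-P_c)e^{k-1}.$$
Evaluate this at a state that maximises $|e^k|$. The corresponding rows of $P_c$ and $P_\pi-P_c$ are nonnegative, with sums $1-p'$ and $p'$ for some $p'\le p$. Hence $(1-\gamma+\gamma p')\|e^k\|_\infty\le\gamma p'\|e^{k-1}\|_\infty$. The claim follows from $\|e^0\|_\infty\le H$. ∎

**Proposition 2.** *The weights of Algorithm 1 satisfy Proposition 1 with $p=6h^2$. Hence the upper bound in (2) holds for all policies, all $\gamma$ and all $\varepsilon\in(0,1)$.*

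*Proof.* Fix a state and let $p'=\mathbb E_\mu[\rho-c]$. Note that $\mathbb E_\mu(\sqrt\rho-1)^2\le2h^2$.

If $\tau>2$, then $\rho-c\le\max(\rho-2,0)\le2(\sqrt\rho-1)^2$, so $p'\le4h^2$.

If $\tau\le2$, then $|c-1|\le(\sqrt2+1)|\sqrt\rho-1|$. Since $\mathbb E_\mu c^2=1$, we have $\mathbb E_\mu(c-1)^2=2p'$. So $p'\le(\sqrt2+1)^2h^2\le6h^2$. ∎

The customary level $\tau=1$ would make $p$ the total variation distance, which can be of order $h$ rather than $h^2$.

**Bias with general features.** Let $J=\gamma X^{-1}\Phi^\top DP_\pi\Phi$. Schmitt et al. show that the fixed points of chained TD approach the off-policy TD solution $\theta_\pi$ if $\operatorname{spr}(J)<1$. Rescaling the ratio instead of clipping it preserves this guarantee. For bounded ratios its length is still of optimal order.

**Proposition 3.** *Let $c=\eta\rho$ with $\eta=(\max_s\mathbb E_\mu[\rho^2|s])^{-1/2}$, and suppose $\rho\le\bar\rho$. Then Proposition 1 applies with $p=(1+\sqrt{\bar\rho})^2h^2$. If $\operatorname{spr}(J)<1$, the fixed points satisfy $\theta^k-\theta_\pi=\tilde J^k(\theta^0-\theta_\pi)$ with $\operatorname{spr}(\tilde J)\le\operatorname{spr}(J)$.*

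*Proof.* We have
$$1-\eta\le\tfrac12\max_s\mathbb E_\mu[(\rho-1)^2|s]\le(1+\sqrt{\bar\rho})^2h^2.$$
Subtracting the equation for $\theta_\pi$ from that of link $k$ gives $\tilde J=(1-\eta)(I-\eta J)^{-1}J$. An eigenvalue $z$ of $J$ with $|z|<1$ becomes $(1-\eta)z/(1-\eta z)$, whose modulus is at most $|z|$. ∎

### 3.2 Viewing a Network as a Product of Matrices

From now on $\pi$ and $\mu$ are fixed distributions on $\mathcal A$, used in every state. The network may be tailored to them and has to satisfy Definition 2 for this pair only. With $G=\sum_a\mu_aG_a$ and $Y_a=\Phi^\top DP_a\Phi$, its key matrix is
$$M=G\otimes X-\sum_a\mu_aC_a\otimes Y_a.$$

Lemma 1 in Appendix A shows that any real square matrices $Z_a$ with $\operatorname{spr}(\sum_a\mu_aZ_a\otimes Z_a)<1$ occur as $X^{-1}Y_a$ in some MDP. Taking $Z_a=0$ shows that a well-posed network has invertible $G$. We can therefore define
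$$B_a=\mu_aG^{-1}C_a,\qquad \beta=G^{-1}\sum_a\mu_ab_a,$$
and obtain
$$M=(G\otimes X)\Big(I-\sum_aB_a\otimes X^{-1}Y_a\Big).\tag{3}$$
For a word $w=a_1\cdots a_m$ of actions, possibly empty, let $B_w=B_{a_1}\cdots B_{a_m}$ and $\pi_w=\pi_{a_1}\cdots\pi_{a_m}$.

The next proposition parallels the characterisation of noncommutative rational functions that are regular on a row ball (Jury, Martin and Shamovich 2021).

**Proposition 4.** *If the network is well-posed, then for every $\lambda>1$ there is a norm $\|\cdot\|_{(1)}$ on row vectors with*
$$\sum_a\|xB_a\|_{(1)}^2/\mu_a\le\lambda\|x\|_{(1)}^2\quad\text{for all }x.$$

*Proof.* The map $\Lambda(Q)=\sum_aB_aQB_a^\top/\mu_a$ has matrix $\sum_aB_a\otimes B_a/\mu_a$ and preserves positive semidefiniteness. The spectral radius $r$ of such a map is one of its eigenvalues (Evans and Høegh-Krohn 1978).

Suppose $r>1$, and let $Z_a=B_a/(r\mu_a)$. Then $\operatorname{spr}(\sum_a\mu_aZ_a\otimes Z_a)=1/r<1$, so Lemma 1 realises these matrices in an MDP. There the second factor of (3) is $I-r^{-1}\sum_aB_a\otimes B_a/\mu_a$, which is singular. Hence $r\le1$.

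It follows that $Q=\sum_{i\ge0}\lambda^{-i}\Lambda^i(I)$ converges, with $Q\succeq I$ and $\Lambda(Q)\preceq\lambda Q$. Take $\|x\|_{(1)}^2=xQx^\top$. ∎

**Proposition 5.** *If a well-posed network is $\varepsilon$-accurate, even just for rewards that depend on the state alone, then*
$$\sum_w\big|\ell B_w\beta-\gamma^{|w|}\pi_w\big|\le\varepsilon H.\tag{4}$$

*Proof.* Take as states the words of length at most $m$ and one further state $\bot$. Action $a$ leads from $w$ to $wa$, or to $\bot$ if $|w|=m$. From $\bot$ every action leads to the empty word $\emptyset$ with probability $\sigma>0$, and otherwise stays. Choose rewards $r(w)\in[-1,1]$ and $r(\bot)=0$. The tabular fixed point solves
$$V(s)=\beta r(s)+\sum_aB_a\sum_{s'}P_a(s,s')V(s').$$

Applying (3) to the one-state MDP shows that $I-\sum_aB_a$ is invertible. So this linear system is nonsingular also at $\sigma=0$, where $V(\bot)=0$ and $V(\emptyset)=\sum_{|w|\le m}B_w\beta\,r(w)$. Letting $\sigma\to0$ in the accuracy bound at $\emptyset$ gives
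$$\Big|\sum_{|w|\le m}\big(\ell B_w\beta-\gamma^{|w|}\pi_w\big)r(w)\Big|\le\varepsilon H.$$
Take each $r(w)$ to be the sign of its coefficient and let $m\to\infty$. ∎

### 3.3 Delayed Decay

Propositions 4 and 5 will supply two measures of size. One contracts and the other does not expand, but their ratio can be arbitrarily large. We now show that the contraction transfers from the first to the second at a cost that does not depend on this ratio.

Fix $0<\nu\le1$ and a real or complex vector space $U$ of dimension at most $K$. A *gauge* is a function $N:U\to[0,\infty)$ with
$$N(x+y)\le N(x)+N(y),\qquad N(\zeta x)=|\zeta|^\nu N(x).$$
Gauges are continuous. A gauge is *definite* if it vanishes only at $0$.

Given linear maps $x\mapsto xB_a$ of $U$, let $(\mathcal TN)(x)$ be either a finite sum $\sum_a\omega_aN(xB_a)$ with $\omega_a\ge0$, or a supremum $\sup_aN(xB_a)$ over a bounded family. In both cases $\mathcal T$ is monotone, subadditive and positively homogeneous.

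**Proposition 6.** *Let $N_0,N_1$ be gauges with $N_1$ definite. Suppose $\mathcal TN_0\le N_0$ and $\mathcal TN_1\le qN_1$, where $0<q\le1/4$. Then for all $m\ge0$,*
$$\mathcal T^mN_0\le8^mq^{m-K}N_0.$$

*Proof.* We may assume that $N_0$ is definite, by proving the claim for $N_0+\sigma N_1$ and letting $\sigma\to0$. We interpolate between the gauges with Peetre's functional (Bergh and Löfström 1976),
$$F_t(x)=\min_{x=y+z}\big(N_0(y)+tN_1(z)\big),\qquad t\ge0.$$
Each $F_t$ is a gauge, definite for $t>0$, and $F_t\le\min(N_0,tN_1)$. In $t$, the function $F_t$ is nondecreasing and $F_t/t$ is nonincreasing. In particular $F_t(x)$ is jointly continuous. Applying the hypotheses to $y$ and $z$ separately gives
$$\mathcal TF_t\le F_{qt}.\tag{5}$$

*Step 1: choosing scales.* Pick $t_0>0$ with $N_0\le t_0N_1$, so that $F_{t_0}=N_0$. Given $t_j$, let $t_{j+1}\ge0$ be the least number such that
$$F_{qt_j}\le4F_{t_{j+1}}+4qF_{t_j}\quad\text{on }U.\tag{6}$$
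It exists by continuity, and $t_{j+1}\le qt_j$. We will show that $t_{K+1}=0$.

*Step 2: one vector for each positive scale.* Suppose $t_{j+1}>0$. By minimality and compactness of the unit sphere, (6) is an equality at some $x\ne0$. Scale $x$ so that
$$F_{qt_j}(x)=1,\qquad F_{t_{j+1}}(x)+qF_{t_j}(x)=\tfrac14.$$
Since $F_t/t$ is nonincreasing, $t_{j+1}/(qt_j)\le F_{t_{j+1}}(x)$. Hence
$$t_{j+1}\le qt_j/4.\tag{7}$$

Let $x=y+z$ be optimal for $F_{t_{j+1}}$, and let $x=y'+z'$ be optimal for $F_{t_j}$. Define
$$u_j=x-y-z'=y'-y=z-z'.$$
These three expressions give, respectively,
$$\begin{aligned}
F_{qt_j}(u_j)&\ge1-N_0(y)-qt_jN_1(z')\ge\tfrac34,\\
N_0(u_j)&\le F_{t_{j+1}}(x)+F_{t_j}(x)\le\tfrac1{4q},\\
t_{j+1}N_1(u_j)&\le F_{t_{j+1}}(x)+qF_{t_j}(x)=\tfrac14.
\end{aligned}\tag{8}$$

*Step 3: the vectors are linearly independent.* By (7) and (8),
$$F_{qt_j}(u_i)\le\begin{cases}qt_jN_1(u_i)\le\dfrac{qt_j}{4t_{i+1}}\le(q/4)^{j-i}&\text{if }i<j,\\[2mm] N_0(u_i)\le\dfrac1{4q}&\text{if }i>j.\end{cases}$$
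Suppose $\sum_i\zeta_iu_i=0$ is a nontrivial relation. Choose $j$ to maximise $|\zeta_j|^\nu q^{-j}$ and rescale so that $\zeta_j=1$. Then $|\zeta_i|^\nu\le q^{i-j}$ for all $i$, and
$$\tfrac34\le F_{qt_j}(u_j)\le\sum_{i<j}4^{-(j-i)}+\sum_{i>j}\frac{q^{i-j}}{4q}\le\frac13+\frac1{4(1-q)}\le\frac23.$$
This is a contradiction. So there are at most $K$ vectors $u_j$, and $t_j=0$ for all $j>K$.

*Step 4: iteration.* We claim that
$$\mathcal T^mF_{t_j}\le8^mq^{m+j-K}N_0\quad\text{for all }m,j\ge0.$$
For $m=0$ this holds because $F_{t_j}\le N_0$, and $F_{t_j}=0$ when $j>K$. By (5) and (6),
$$\mathcal T^{m+1}F_{t_j}\le4\,\mathcal T^mF_{t_{j+1}}+4q\,\mathcal T^mF_{t_j},$$
which gives the induction step. The case $j=0$ is the proposition. ∎

### 3.4 The Minimal Size

**Proposition 7.** *Let $h^2H\ge50$ and $0<\varepsilon\le1/4$. Every well-posed $\varepsilon$-accurate network has size $K\ge\frac1{100}h^2H\ln(1/\varepsilon)$.*

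*Proof.* Define $\|x\|_{(0)}=\sum_w|xB_w\beta|$, and let $U$ be the space of row vectors on which it is finite. Splitting off the first letter of $w$ gives
$$\sum_a\|xB_a\|_{(0)}\le\|x\|_{(0)},$$
so each $B_a$ maps $U$ into itself. By (4), $\|\ell\|_{(0)}\le(1+\varepsilon)H\le\frac54H$. In particular $\ell\in U$.

*Upper estimate.* Choose $\lambda>1$ with $\lambda(1-h^2)^2\le e^{-2h^2}$, and take $\|\cdot\|_{(1)}$ from Proposition 4. On $U$, with $\nu=2/3$, set
$$N_0=\|\cdot\|_{(0)}^{2/3},\qquad N_1=\|\cdot\|_{(1)}^{2/3},\qquad(\mathcal TN)(x)=\sum_a\pi_a^{1/3}N(xB_a).$$
Hölder's inequality gives
$$\mathcal TN_0(x)\le\Big(\sum_a\|xB_a\|_{(0)}\Big)^{2/3}\le N_0(x),$$
$$\mathcal TN_1(x)\le\Big(\sum_a\frac{\|xB_a\|_{(1)}^2}{\mu_a}\Big)^{1/3}\Big(\sum_a\sqrt{\pi_a\mu_a}\Big)^{2/3}\le e^{-2h^2/3}N_1(x).$$
Let $L=\lceil5/h^2\rceil\le6/h^2$. Then $\mathcal T^L$ satisfies Proposition 6 with $q=1/16$. For every $j\ge0$ we obtain
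$$\mathcal T^{jL}N_0(\ell)\le16^K2^{-j}\big(\tfrac54H\big)^{2/3}.\tag{9}$$

*Lower estimate.* Let $m$ satisfy $\gamma^m\ge2\varepsilon$. For $|w|=m$ put $g_w=\|\ell B_w\|_{(0)}/(\gamma^mH)$. Grouping the words in (4) by their first $m$ letters gives
$$\sum_{|w|=m}|g_w-\pi_w|\le\varepsilon\gamma^{-m}\le\tfrac12.$$
Since $\pi_w^{1/3}g_w^{2/3}\ge\min(\pi_w,g_w)\ge\pi_w-|g_w-\pi_w|$, it follows that
$$\mathcal T^mN_0(\ell)=(\gamma^mH)^{2/3}\sum_{|w|=m}\pi_w^{1/3}g_w^{2/3}\ge\tfrac12(\gamma^mH)^{2/3}.\tag{10}$$

*Comparison.* Let $\kappa=L\ln(1/\gamma)$. From $H\ge50$ and $\ln(1/\gamma)\le1/(H-1)$ we get $\kappa\le6.2/(h^2H)\le0.124$. Take $j=\lfloor\kappa^{-1}\ln\frac1{2\varepsilon}\rfloor$ and $m=jL$. Then (9) and (10) give
$$0.6\,j\le\big(\ln2-\tfrac23\kappa\big)j\le K\ln16+0.85.$$
As $K\ge1$, this implies $j+1\le8K$. On the other hand, $\varepsilon\le1/4$ gives
$$j+1\ge\frac{\ln(1/\varepsilon)}{2\kappa}\ge\frac{h^2H\ln(1/\varepsilon)}{12.4}.$$
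The claim follows because $8\cdot12.4<100$. ∎

Some assumption like $h^2H\ge50$ is necessary. If $\gamma^2\mathbb E_\mu\rho^2<1$, the Cauchy–Schwarz step of Proposition 1 shows that ordinary off-policy TD is convergent. One value function then suffices for every $\varepsilon$.

### 3.5 N-step Networks

Schmitt et al. suggest shortening a chain by using $n$-step returns. An *$n$-step network* replaces the error in (1) by
$$\delta_t=\sum_{i=1}^nb_{w,i}R_{t+i}+C_wV(S_{t+n})-G_wV(S_t),\qquad w=A_t\cdots A_{t+n-1}.$$
Let $h_n^2=1-(1-h^2)^n$ and $H_n=1/(1-\gamma^n)$.

**Proposition 8.** *Let $h_n^2H_n\ge50$ and $0<\varepsilon\le1/4$. The least size of a convergent, or of a well-posed, $\varepsilon$-accurate $n$-step network is*
$$\Theta\big(\min(h^2,1/n)\,H\ln(1/\varepsilon)\big),$$
*with absolute constants.*

*Proof.* Regard words of length $n$ as single actions. Their distributions under $\pi$ and $\mu$ have squared Hellinger distance $h_n^2=\Theta(\min(nh^2,1))$. The assumption gives $\gamma^n\ge0.98$, so $H_n=\Theta(H/n)$. It therefore suffices to prove (2) with $h_n^2H_n$ in place of $h^2H$.

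For the upper bound, use Algorithm 1 with the product of $n$ ratios, the discounted $n$-step reward and discount $\gamma^n$. The proofs of Propositions 1 and 2 are unchanged, since $P_\mu^n$ preserves the stationary distribution.

For the lower bound, consider the one-step network on action set $\mathcal A^n$ with discount $\gamma^n$, coefficients $\sum_ib_{w,i}$, $C_w$, $G_w$, and read-out $(H_n/H)\ell$. Any MDP on $\mathcal A^n$ can be simulated on $\mathcal A$ with states $(s,u)$, where $|u|<n$. Actions are appended to $u$. Once $n$ have been collected, the simulated transition is made and $u$ is reset.

Give $(s,\emptyset)$ the features of $s$, and give all other states zero features. The two key matrices then agree up to a factor $1/n$, so the one-step network is well-posed.

Next use tabular features and give each $(s,u)$ the reward $r(s)$. The fixed-point equations at the states $(s,\emptyset)$ are those of the one-step network. The true values there are $H/H_n$ times those of the simulated MDP. So the one-step network is $\varepsilon$-accurate for rewards that depend on the state alone, which is all that Propositions 5 and 7 use. ∎

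Saving a large factor $f$ over the best one-step network thus requires $n=\Omega(f/h^2)$. Hölder's inequality gives $\mathbb E_\mu\rho^2\ge(1-h^2)^{-2}$, so the $n$-step importance ratio then has second moment $e^{\Omega(f)}$.

## 4 Comparison with Chained TD

Proposition 5 also shows that starting from the behaviour value does little to shorten the original chain. For its $k$-th link, $\ell B_w\beta$ is $\gamma^{|w|}$ times the probability that a $k$-step expedition begins with $w$. The $\ell_1$ distance between the $i$-fold products of $\pi$ and $\mu$ is at least $2(1-(1-h^2)^i)$. Hence (4) requires
$$2\gamma^k\sum_{i\ge0}\gamma^i\big(1-(1-h^2)^i\big)\le\varepsilon H.\tag{11}$$
When $h^2H\ge2$ the sum is at least $H/2$, so $k\ge(H-1)\ln(1/\varepsilon)$. In the range of (2), chained TD is therefore longer than necessary by a factor of order $1/h^2$.

The gap is also large at short horizons. Take $\mu=(0.5,0.5)$, $\pi=(0.55,0.45)$, $\gamma=0.99$ and $\varepsilon=0.01$. Inequality (11) and the first bound of Proposition 1 give the following counts.

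| Method | Value functions |
|---|---|
| Chained TD | more than 300 are necessary |
| Chain clipped at $\tau=1$ | 26 suffice |
| Algorithm 1, where $\tau=\sqrt{1.19}$ | 4 suffice |

## 5 Conclusion

We have determined, up to absolute constants, how many value functions a TD network needs to be both convergent for all features and accurate. For $h^2H\ge50$ the analysis gives three conclusions:

- The length of chained TD can be multiplied by $O(h^2)$, using one-step updates and keeping its convergence guarantee.
- Cycles, signed coefficients and linear read-outs cannot improve on this, even if the fixed point is computed by an exact solver.
- Returns of length $n$ save more than a constant factor only beyond $n\approx1/h^2$, where the variance of the importance ratio starts to grow exponentially.

These results concern expected updates and their fixed points, and do not bound sample complexity. The lower bound does not cover eligibility traces or targets that bootstrap at several different lags. Whether those permit shorter chains at bounded variance remains open.

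# Appendix

## A Details on Realising Feature Dynamics

**Lemma 1.** *Let $Z_a$ be real $d\times d$ matrices with $\operatorname{spr}(\sum_a\mu_aZ_a\otimes Z_a)<1$. There is a finite MDP, irreducible under $\mu$, with $d$ linearly independent features such that $X^{-1}Y_a=Z_a$ for all $a$.*

*Proof.* Choose $m\ge2$ so large that $W_a=\frac m{m-1}Z_a$ satisfies the same spectral condition. The Neumann series then gives a solution $\Sigma\succeq I$ of
$$\Sigma=I+\sum_a\mu_aW_a^\top\Sigma W_a.$$
Let $\xi$ be a fresh uniform draw from the row vectors $\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d$. It has mean zero and identity covariance.

States are pairs $(i,x)$ with $0\le i<m$, and the feature row of $(i,x)$ is $x$. For $i<m-1$, action $a$ leads to $(i+1,xW_a+\xi)$. For $i=m-1$, every action leads to $(0,\xi\Sigma^{1/2})$. Keep only the states reachable from these $2d$ starting states. The result is finite and irreducible.

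In stationarity $i$ is uniform, and induction on $i$ gives $\mathbb E[x^\top x\mid i]=\Sigma$. So $X=\Sigma$, which is invertible. If $x'$ is the next feature row, then $\mathbb E[x^\top x'\mid i,a]$ equals $\Sigma W_a$ for $i<m-1$ and $0$ for $i=m-1$. Hence $Y_a=\frac{m-1}m\Sigma W_a=\Sigma Z_a$. ∎

## B Relation to the Joint Spectral Radius

Let $\mathcal B$ be a bounded set of complex $d\times d$ matrices, and fix any operator norm. Write $\|\mathcal B^m\|$ for the supremum of the norms of products of length $m$. The joint spectral radius is $\hat r=\lim_m\|\mathcal B^m\|^{1/m}$.

Bochi (2003) proved
$$\|\mathcal B^m\|\le C\,\hat r\,\|\mathcal B\|^{m-1}$$
for $m=d$, and his proof gives a constant $C$ that is superexponential in $d$. Breuillard (2021, Theorem 6) obtained $C=2^7d^4$ for $m=2d^2$. These are the closest precedents of Proposition 6 that we know. It gives linear length and an absolute constant at the same time.

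**Proposition 9.** $\|\mathcal B^{2d}\|\le64\,\hat r\,\|\mathcal B\|^{2d-1}$.

*Proof.* Scale so that $\|\mathcal B\|=1$. The claim is trivial unless $\hat r<1/64$. For each $q\in(\hat r,1/4]$ there is a vector norm $N_1$ in which every member of $\mathcal B$ has operator norm at most $q$ (Rota and Strang 1960). Apply the supremum form of Proposition 6 with $\nu=1$, $K=d$, and $N_0$ the given norm. Letting $q\downarrow\hat r$ gives $\|\mathcal B^{2d}\|\le(64\hat r)^d\le64\hat r$. ∎

The length is optimal within a factor of two, because a nilpotent shift rules out every $m<d$.
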